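# Scaling Limits for Metropolis Algorithms on Hierarchical Targets: A Third Time Scale

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bédard proved that the random walk Metropolis algorithm, applied to a product target with a few dominating components, has two limits: a discrete-time chain for these components and a Langevin diffusion for the others. We extend this theorem to arbitrary scaling terms and to hierarchical targets, whose $d$ components are independent only given a hyperparameter. Both limits persist, and a third appears. On a time scale of order at least $d^2$, the hyperparameter converges to a reversible diffusion. Its diffusion matrix is determined by the acceptance rate, the Wasserstein information matrix of the model, and a rank-one term given by a variational problem for the discrete-time chain. For location families this term vanishes. For Neal's funnel it governs the motion, and the two levels of the hierarchy call for different acceptance rates.

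## 1 Introduction

Diffusion limits are the usual basis for tuning random walk Metropolis (RWM) algorithms. Roberts, Gelman and Gilks [17] obtained such a limit for *iid* targets and deduced the asymptotically optimal acceptance rate (AOAR) 0.234. Bédard [1, 2] allowed the components to have scales depending on the dimension. The main theorem of [2] treats the case where finitely many components dominate the acceptance decision. These follow a Metropolis chain with a modified acceptance rule, and they alter the speed of the Langevin limit of all the others.

Hierarchical models motivate that theorem, but it reaches them only when they are jointly normal and can be diagonalized. Later work weakened the smoothness assumptions ([7], [21]) and admitted various forms of dependence ([14], [20]). The closest result to ours is [3], where the two limits are obtained for a scalar hyperparameter and conditionally *iid* components, on the time scales $1$ and $d$. On these scales the hyperparameter does not move, so they do not show how the algorithm explores the target.

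To our knowledge, the slower motion has been identified only in Gaussian settings. These are exchangeable normal targets ([18], [15]) and scale mixtures of normals with the mixing variable integrated out, for which Kamatani [11] found the time scale $d^2$. Both cases rely on a symmetry that reduces the problem to a few statistics. Beskos, Roberts, Thiery and Pillai [5] average over fast components of ridged targets, but their diffusion limit is taken in fixed dimension.

This paper gives all three limits for regular hierarchical models, with a hyperparameter of any fixed dimension, dominating components and arbitrary scaling terms. The setting of [2] is the case with no hyperparameter. The main new statement is the third limit. To change the hyperparameter, the algorithm must transport the empirical distribution of all the components, and the cost of doing so is measured by the Wasserstein information matrix (see [13]). A related motion along a manifold of equilibria was established for mean-field rotators in [4]. The Metropolis rule adds a further effect: motion that changes the log density has a speed of its own.

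We work with convergence of Dirichlet forms in the sense of Mosco, an approach brought to optimal scaling in [21]. The variational formula for the speed and the study of closed forms follow the pattern of Varadhan's non-gradient method (see [12]). Here the closed forms are identified by means of equilateral triangles of proposals, and no spectral gap is needed.

Sections 2 and 3 describe the target and the algorithm. The main theorem is stated in Section 4 and specialized in Section 5. Section 6 proves the results from the lemmas and propositions of Sections 7 to 9, and Section 10 concludes.

## 2 The Target Distribution

Let $k\ge0$ be fixed, and consider the density

$$\pi(d,\eta,\mathbf x)=p(\eta)\prod_{j=1}^d\theta_j(d)\,f_\eta(\theta_j(d)x_j),\qquad \eta\in\mathbf R^k,\ \mathbf x\in\mathbf R^d, \tag{1}$$

where the $\theta_j(d)$ are positive numbers and $f_\eta=e^{l_\eta}$ is a probability density. Primes denote derivatives in $x$, and $\nabla$ applied to a function of $\eta$ is the gradient in $\eta$. Define

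$$v_\eta(x)=-\frac1{f_\eta(x)}\int_{-\infty}^x\nabla f_\eta(t)\,dt,$$

the velocity of the quantiles of $f_\eta$ as $\eta$ varies, and

$$I=\int (l_\eta')^2f_\eta,\qquad J=\int\nabla l_\eta\nabla l_\eta^{\mathsf T}f_\eta,\qquad G=\int v_\eta v_\eta^{\mathsf T}f_\eta,\qquad \mathbf e=\int v_\eta\,l_\eta'\,f_\eta .$$

These are functions of $\eta$. The matrices $J$ and $G$ are the Fisher and Wasserstein information matrices. When integration by parts is legitimate, $-\mathbf e$ is the gradient of the entropy of $f_\eta$. We assume the following.

- **(A1)** $l_\eta(x)$ is $C^2$ in $(\eta,x)$, and $\sup_x|l_\eta''(x)|$ is locally bounded in $\eta$.
- **(A2)** Each $\eta_0$ has a neighbourhood on which $|\nabla l_\eta(x)|+\|\nabla^2l_\eta(x)\|\le A(x)$, where $\int e^{\epsilon A}f_{\eta_0}<\infty$ for some $\epsilon>0$. The matrix $J$ is nonsingular.
- **(A3)** If $f_{\eta_n}(x)dx\to f_\eta(x)dx$ weakly, then $\eta_n\to\eta$.
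- **(A4)** For some $\delta>0$, $\int|v_\eta|^{2+\delta}f_\eta$ is locally bounded in $\eta$.
- **(A5)** The density $p$ is positive and continuous, and $\int\|G^{-1}\|(1+|\eta|^2)^{-1}p\,d\eta<\infty$.

When $k=0$ only (A1) remains. It says that $f$ is positive and $C^2$ with Lipschitz score, as in [2].

We record some consequences. Integration by parts against cutoff functions gives $I=-\int l_\eta''f_\eta\in(0,\infty)$. By (A2), $|l_\eta-l_{\eta_0}|\le|\eta-\eta_0|A$ near $\eta_0$, which justifies two differentiations under the integral sign. Thus $\int\nabla f_\eta=0$ and $J=-\int\nabla^2l_\eta\,f_\eta$. Moreover, for each $n\ge1$ and each compact $K$,

$$\int (f_\eta/f_{\eta^*})^nf_{\eta^*}\le1+C|\eta^*-\eta|^2\qquad\text{for }\eta\in K\text{ and }|\eta^*-\eta|\text{ small}, \tag{2}$$

since the left side equals 1 and has zero gradient at $\eta^*=\eta$. Next, $(v_\eta f_\eta)'=-\nabla f_\eta$ and $v_\eta f_\eta$ vanishes at $\pm\infty$. Hence $G$ is nonsingular, and

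$$\nabla\int hf_\eta=\int h'v_\eta f_\eta \tag{3}$$

for every bounded $C^1$ function $h$ with bounded derivative. Finally, $I,J,G$ and $\mathbf e$ are continuous, by uniform integrability.

## 3 Algorithm and Proposal Scaling

The proposal has standard deviation $s_0$ for each coordinate of $\eta$ and $\sigma_j$ for $x_j$. After replacing $x_j$ by $\theta_jx_j$, we may assume that $\theta_j=1$ and that the $j$-th standard deviation is $s_j=\sigma_j\theta_j$. The dependence on $d$ is left implicit. From $X=(\eta,\mathbf x)$ the algorithm proposes $Y=(\eta^*,\mathbf y)$, where

$$\eta^*=\eta+s_0\xi_0,\qquad y_j=x_j+s_j\xi_j,$$

and $\xi_0\in\mathbf R^k,\xi_1,\dots,\xi_d$ are independent standard normal. It accepts with probability $\alpha_d=1\wedge e^\Lambda$, where $\Lambda=\log(\pi(Y)/\pi(X))$. The resulting chain $X(n)=(\eta(n),\mathbf x(n))$ has transition operator $P_d$.

We suppose that, for a fixed $b\ge0$,

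$$s_j\to r_j\in(0,\infty)\quad(1\le j\le b),\qquad\max_{j>b}s_j\to0,\qquad\sum_{j>b}s_j^2\to\kappa\in[0,\infty). \tag{4}$$

No grouping or polynomial form of the scaling terms is required. When $k\ge1$, put

$$T=\sum_{j>b}s_j^{-2},\qquad w_j=s_j^{-2}/T,$$

and suppose in addition that

$$\sqrt d\,s_0\to\tau\in[0,\infty),\qquad s_0^2T\to\infty,\qquad d/\sqrt T\to\omega,\qquad\max_{j>b}w_j\log T\to0. \tag{5}$$

The Cauchy–Schwarz inequality gives $(d-b)^2\le T\sum_{j>b}s_j^2$. Thus $T$ is at least of order $d^2$, and $\omega^2\le\kappa$. For instance, if every $s_j^2$, including $s_0^2$, equals $\ell^2/d$, then $b=0$, $\kappa=\ell^2$, $\tau=\omega=\ell$ and $T=d^2/\ell^2$.

## 4 Optimal Scaling Results

We first define the limits. The fast variable and its limiting density given $\eta$ are

$$z_d(X)=\Big(-J^{-1}d^{-1/2}\sum_{j=1}^d\nabla l_\eta(x_j),\ x_1,\dots,x_b\Big),\qquad\mu_\eta=N(0,J^{-1})\otimes f_\eta^{\otimes b}.$$

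If $k=0$ or $\tau=0$, the first block is omitted, here and in (6).

Fix $\eta$ and let $V=\kappa I$. Take $z\sim\mu_\eta$, a standard normal vector $\xi^F=(\xi_0,\dots,\xi_b)$, and $R\sim N(-V/2,V)$, all independent. Set

$$z^*=z+(\tau\xi_0,r_1\xi_1,\dots,r_b\xi_b),\qquad\varepsilon=\log\frac{\mu_\eta(z^*)}{\mu_\eta(z)},\qquad\alpha=1\wedge e^{\varepsilon+R}. \tag{6}$$

Writing $\Delta\psi=\psi(z^*)-\psi(z)$, define

$$a(\eta)=\mathrm E[\alpha],\qquad c(\eta)=\frac1V\inf_\psi\mathrm E\big[\alpha(R+\Delta\psi)^2\big],\qquad G_0=\frac{\omega^2}V\,\mathbf e\mathbf e^{\mathsf T}, \tag{7}$$

where $\psi$ ranges over bounded continuous functions. If $\kappa=0$, put $c=a$ and $G_0=0$. In the order of symmetric matrices, $0\le G_0\le G$ by Cauchy–Schwarz. Let

$$\Sigma(\eta)=\Big(\frac{G-G_0}{a}+\frac{G_0}{c}\Big)^{-1}. \tag{8}$$

Below, $\Rightarrow$ denotes weak convergence, in the Skorokhod topology for processes in continuous time. Standard Brownian motion is denoted by $B$ and the standard normal *cdf* by $\Phi$.

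**Theorem 1.** *Assume (A1) and (4). If $k\ge1$, assume also (A2)–(A5) and (5). Let $X(0)\sim\pi$.*

*(i) We have $\{(\eta(n),z_d(X(n))),n\ge0\}\Rightarrow\{(\eta,z(n)),n\ge0\}$. Here $\eta\sim p$ and, given $\eta$, $z(\cdot)$ is the Markov chain started from $\mu_\eta$ that proposes $z^*$ as in (6) and accepts with probability*

$$\Phi\Big(\frac{\varepsilon-V/2}{\sqrt V}\Big)+e^{\varepsilon}\,\Phi\Big(\frac{-\varepsilon-V/2}{\sqrt V}\Big), \tag{9}$$

*read as $1\wedge e^\varepsilon$ when $V=0$.*

*(ii) For any indices $i=i(d)\in\{b+1,\dots,d\}$, we have $\{(\eta,x_i)([t/s_i^2]),t\ge0\}\Rightarrow\{(\eta,Z(t)),t\ge0\}$. Here $\eta\sim p$ and, given $\eta$, $Z(0)\sim f_\eta$ and*

$$dZ(t)=a(\eta)^{1/2}dB(t)+\tfrac12a(\eta)\,l_\eta'(Z(t))\,dt. \tag{10}$$

*(iii) If $k\ge1$, then $\{\eta([Tt]),t\ge0\}\Rightarrow\{H(t),t\ge0\}$. Here $H$ is the stationary diffusion whose Dirichlet form on $L^2(p)$ is the closure of*

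$$\mathcal E(F)=\frac12\int\nabla F^{\mathsf T}\,\Sigma\,\nabla F\;p\,d\eta,\qquad F\in C_c^\infty(\mathbf R^k). \tag{11}$$

When $p$ and $\Sigma$ are smooth, $H$ solves $dH=\Sigma^{1/2}dB+(2p)^{-1}\mathrm{div}(p\Sigma)\,dt$.

To recover the limits in Theorem 1 of [2], take $k=0$ and $s_j^2=\ell^2\theta_j^2/d^{\lambda_1}$ in the notation of that paper. Then $V=\ell^2E_R$, and $\ell^2a=2\ell^2\mathrm E[\Phi((\varepsilon-V/2)/\sqrt V)]$ is the speed measure found there. Theorem 3 of [2] corresponds to $\kappa=0$. The rule (9), also known from the penalty method [6], is that of [2] when $b=1$. For $b\ge2$, part (i) gives the joint motion of the dominating components, and the rule in [2] gives the one-step law of one of them. We do not assert that a single one is Markov.

**Corollary 2.** *In the setting of Theorem 1, $\mathrm E[\alpha_d\mid\eta]\to a(\eta)$. If $k\ge1$, the spectral gap of $P_d$ is $O(1/T)$. For given $s_1,\dots,s_d$, both $a(\eta)$ and $\Sigma(\eta)$ are largest when $\tau=0$, simultaneously for all $\eta$.*

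Within the range (5), the hyperparameter therefore moves fastest when its own steps are small, namely $T^{-1/2}\ll s_0\ll d^{-1/2}$.

## 5 Location Families and the Funnel

Suppose $f_\eta(x)=f(x-\eta)$, where $f=e^l$ is $C^2$ and $|l''|\le L$. Integrating the inequality $f(x+t)\ge f(x)e^{tl'(x)-Lt^2/2}$ gives $\int e^{tl'}f\le e^{Lt^2/2}$. Also $v_\eta=1$, $G=1$, $\mathbf e=0$ and $J=I$. Hence (A1)–(A5) hold for every positive continuous $p$.

**Corollary 3.** *For such a location family, $a$ does not depend on $\eta$ and $\Sigma=a$. If $s_j^2=\ell^2/d$ for all $j\ge0$, then $x_i([dt])$ and $\eta([d^2t])$ have diffusion limits with the same speed measure*

$$\upsilon(\ell)=2\ell^2\,\mathrm E\Big[\Phi\Big(-\frac\ell2\sqrt{I(1+\xi_0^2)}\Big)\Big].$$

*In particular, the AOAR depends on neither $f$ nor $p$.*

The AOAR of the normal hierarchical model in Section 5 of [2] is thus valid for all these location families. For other families the two levels can disagree. With $t=\sqrt V/2$, let

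$$a_0=\mathrm E[1\wedge e^R]=2\Phi(-t),\qquad c_0=\frac{\mathrm E[(1\wedge e^R)R^2]}V=2(1+t^2)\Phi(-t)-2t\Phi'(t). \tag{12}$$

For $V>0$ we have $0<c_0<a_0<1$, since $t\Phi(-t)<\Phi'(t)$.

**Corollary 4.** *Assume (A1)–(A5) with $k=1$. Let $s_0=d^{-3/4}$ and $s_j^2=\ell^2/d$ for $j\ge1$. Then the limit of $x_i([dt])$ has speed $\ell^2a_0$, and the limit of $\eta([d^2t])$ has local speed*

$$\frac{\ell^2}G\Big(\frac{1-\rho}{a_0}+\frac\rho{c_0}\Big)^{-1},\qquad\rho=\frac{\mathbf e^2}{IG}\in[0,1].$$

In Neal's funnel [16], $p$ is normal and $f_\eta=N(0,e^{2\eta})$. The assumptions hold, with $v_\eta(x)=x$, $G=1/I=e^{2\eta}$, $\mathbf e=-1$ and $\rho=1$. The local speed of $\eta$ is then $Vc_0$. Numerically, this is largest at a local acceptance rate of about 0.35, whereas the lower level is fastest at 0.234. The coefficient $Vc_0$ also occurs in [11], and the value 0.35 occurs in [10] for the second moment of a Gaussian product.

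## 6 Proofs of the Main Results

Unless stated otherwise, $X\sim\pi$, $Y$ is its proposal, and $\Delta F=F(Y)-F(X)$. The Dirichlet form of the algorithm is

$$\mathcal E_d(F)=\langle F,(1-P_d)F\rangle_{L^2(\pi)}=\tfrac12\mathrm E[\alpha_d(\Delta F)^2].$$

### 6.1 The Discrete-Time Limit

Expression (9) is $\mathrm E[\alpha\mid z,z^*]$. Let $\Pi$ be the transition operator of the limit in (i), which preserves bounded continuous functions of $(\eta,z)$. For such a function $\varphi$, Lemma 5(a,c) gives

$$\mathrm E\big[\varphi(\eta(1),z_d(X(1)))\mid X(0)\big]-\Pi\varphi\big(\eta(0),z_d(X(0))\big)\to0\quad\text{in }L^1 .$$

By stationarity the same holds at every step. The initial laws converge by Lemma 5(a), so induction on the number of steps proves (i). □

### 6.2 The Limiting Forms

We treat (ii) and (iii) together. In case (ii), let $\zeta=(\eta,x_i)$ and $n_d=s_i^{-2}$. In case (iii), let $\zeta=\eta$ and $n_d=T$. The law $\nu$ of $\zeta$ does not depend on $d$, and we regard $L^2(\nu)$ as a subspace of $L^2(\pi)$.

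In case (ii), put $\mathcal E(F)=\frac12\int a\,(F')^2d\nu$ on the set of $F\in L^2(\nu)$ whose weak $x$-derivative makes the integral finite. This is the Dirichlet form of (10) with $\eta$ frozen. The weight $a\le1$ and the density of $\nu$ are positive and continuous. Cutoff and mollification therefore show that $\mathcal D=C_c^\infty(\mathbf R^k)\otimes C_c^\infty(\mathbf R)$ is a core for the form.

In case (iii), let $\mathcal E$ be (11) and $\mathcal D=C_c^\infty(\mathbf R^k)$. We need bounds on $c$ when $\kappa>0$. Since $\mathrm E[e^\varepsilon]=1$, Jensen's inequality and the choice $\psi=0$ give $c\le c_0$. Since $\alpha\ge(1\wedge e^\varepsilon)(1\wedge e^R)$ and $\mathrm E[(1\wedge e^R)R]=0$, we also have $c\ge\mathrm E[1\wedge e^\varepsilon]\,c_0$, a positive continuous function of $\eta$. The function $c$ is Borel, being an infimum of continuous functions. Thus, for every $\kappa$,

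$$(a\wedge c)\,G^{-1}\le\Sigma\le G^{-1},$$

and $\Sigma$ is locally bounded and locally uniformly positive definite. Hence (11) is closable, and its closure is a regular strongly local Dirichlet form.

Let $\chi\in C_c^\infty$ equal 1 near the origin. By (A5), $\mathcal E(\chi(\cdot/n))\to0$. Multiplying by these cutoffs and mollifying shows that *every bounded $F$ with a weak gradient satisfying $\int\nabla F^{\mathsf T}\Sigma\nabla F\,p<\infty$ belongs to the domain of the closure.* In particular, 1 belongs to it and has zero energy. The diffusion $H$ associated with the form ([9], Chapter 7) therefore does not explode.

### 6.3 Finite-Dimensional Distributions

Let $\mathcal A$ be the generator of $\mathcal E$, and let $\varphi$ be a bounded function of $\zeta$. The function $F_d=(1+n_d(1-P_d))^{-1}\varphi$ is bounded by $\|\varphi\|_\infty$ and minimizes

$$\mathcal J_d(F)=n_d\mathcal E_d(F)+\|F-\varphi\|_2^2 .$$

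Similarly, $(1-\mathcal A)^{-1}\varphi$ is the unique minimizer of $\mathcal J(F)=\mathcal E(F)+\|F-\varphi\|_2^2$. Since $\mathcal D$ is a core for the form, Proposition 8 gives $\limsup\mathcal J_d(F_d)\le\min\mathcal J$.

Take any subsequence along which $\mathrm E[F_d\mid\zeta]$ converges weakly in $L^2(\nu)$, say to $F$. Then

$$\|F_d-\varphi\|_2^2=\|F_d-F\|_2^2+\|F-\varphi\|_2^2+o(1).$$

Proposition 10 now gives $\mathcal J(F)+\limsup\|F_d-F\|_2^2\le\min\mathcal J$. It follows that the whole sequence converges in norm to $F=(1-\mathcal A)^{-1}\varphi$, and that

$$n_d(P_d-1)F_d=F_d-\varphi\to\mathcal AF .$$

These functions $F$ form a core for $\mathcal A$. By Theorem 6.5 of Chapter 1 in [8], the existence of such approximations on a core implies $\|P_d^{[n_dt]}\varphi-e^{t\mathcal A}\varphi\|_2\to0$ for every $\varphi\in L^2(\nu)$, uniformly for bounded $t$. The Markov property and stationarity then give convergence of the finite-dimensional distributions.

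### 6.4 Tightness

We use the Lyons–Zheng forward–backward decomposition (see [9], Section 5.7). Suppose that $\|\Delta F_d\|_4\le Cn_d^{-1/2}$ and that $F_d(X)$ is tight. Put $\delta_j=F_d(X(j))-F_d(X(j-1))$ and $\beta(X(0))=\mathrm E[\delta_1\mid X(0)]$. Then

$$2\sum_{j=1}^n\delta_j=\sum_{j=1}^n\{\delta_j-\beta(X(j-1))\}+\sum_{j=1}^n\{\delta_j+\beta(X(j))\}+\beta(X(0))-\beta(X(n)).$$

The first sum on the right is a martingale. By reversibility, the second is a martingale in reversed time. Burkholder's inequality gives $\|\sum_{j\le n}\delta_j\|_4\le C'(n/n_d)^{1/2}$. Kolmogorov's criterion applies to the linear interpolation, and the largest jump in a bounded time interval tends to 0 in $L^4$. Hence $F_d(X([n_dt]))$ is tight with continuous limits. This applies to $F_d=x_i$ in case (ii).

Now let $k\ge1$ and $\phi\in C_c^\infty(\mathbf R^k)$. Section 8 constructs a vector of statistics $M_d$, its limit $m(\eta)$, and $\Psi\in C_c^1$ with $\Psi\circ m=\phi$. Since $n_d\le T$, Lemma 5(b) shows that the preceding argument applies to $\Psi(M_d)$.

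Given $\eta$, each coordinate of $M_d$ is a sum of independent terms bounded by $C(w_j+T^{-1/2})$. The squares of these bounds have sum $O(\max w_j)$, and $\mathrm E[M_d\mid\eta]\to m(\eta)$ uniformly. Hoeffding's inequality and (5) give $\mathrm P(|M_d-m(\eta)|>\epsilon)=o(1/T)$. By a union bound, $\phi(\eta([n_dt]))$ is also tight with continuous limits.

Finally, fix a time horizon. Choose $\chi\in C_c^\infty$ equal to 1 on a ball that contains the limiting path of $\eta$ with probability close to 1. The process $(\chi(\eta),\chi(\eta)\eta)$ converges weakly, jointly with $x_i$ in case (ii). While its first entry exceeds $1/2$, $\eta$ is the ratio of its two entries. This proves (ii) and (iii). □

### 6.5 Proofs of the Corollaries

Lemma 5 gives the limiting acceptance rate. Proposition 8, applied in case (iii) to a nonconstant function, gives the bound on the spectral gap.

If $\tau>0$, the first block of $z$ contributes to $\varepsilon$ an independent term whose exponential has mean 1. By Jensen's inequality, deleting this term cannot decrease the conditional mean of $\alpha$ given the other variables. Hence $a$ is largest at $\tau=0$. Restricting (7) to functions $\psi$ that do not depend on the first block gives the same conclusion for $c$, and therefore for $\Sigma$. This proves Corollary 2.

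In Corollary 3, $G_0=0$, and $a$ is constant by translation invariance. Given $\xi_0$, the variable $\varepsilon+R$ is $N(-V_1/2,V_1)$ with $V_1=\ell^2I(1+\xi_0^2)$, so (12) gives $a$. In Corollary 4 the fast variable is empty, so $a=a_0$ and $c=c_0$, while $G_0=\mathbf e^2/I$. In both cases $T=d^2/\ell^2$. □

## 7 One Step of the Algorithm

Fix $\eta$. For pairs $g=(g_1,g_2)$ of functions in $L^2(f_\eta)$, define

$$N_d(g)=\sum_{j>b}\{\sqrt{w_j}\,g_1(x_j)+s_jg_2(x_j)\}\xi_j,$$

$$\langle g,\tilde g\rangle=\int\{g_1\tilde g_1+\omega(g_1\tilde g_2+g_2\tilde g_1)+\kappa g_2\tilde g_2\}f_\eta .$$

This form is positive semidefinite, with seminorm $\|\cdot\|$. When $k=0$, only pairs with $g_1=0$ are used. Let $\bar l=(0,l_\eta')$, and let $\bar v=(v_\eta,0)$, a vector of $k$ pairs. Then $\|\bar l\|^2=V$, $\langle\bar v,\bar l\rangle=\omega\mathbf e$, and $\bar v$ has Gram matrix $G$. Put

$$W_d(g)=N_d(g)-\tfrac12\langle g,\bar l\rangle .$$

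Let $\mathcal C$ be the set of pairs of $C_c^\infty$ functions. For $h\in\mathcal C$, put

$$S_d(h)=\sum_{j>b}\{\sqrt T\,w_jh_1(x_j)+h_2(x_j)\}.$$

For the limits, let $N$ be a centred Gaussian process with covariance $\langle\cdot,\cdot\rangle$, let $\xi_*$ be standard normal, and let $x\sim f_\eta$. These are independent of one another and of $(z,\xi^F)$. We put $W(g)=N(g)-\frac12\langle g,\bar l\rangle$ and take $R=W(\bar l)$ in (6).

**Lemma 5.** *Let $i=i(d)>b$. The following hold conditionally on any value of $\eta$.*

*(a) $(x_i,z_d(X))\Rightarrow(x,z)$. Given $X$, the vector $(\xi^F,\xi_i,N_d(g^1),\dots,N_d(g^n))$ is centred normal, and its covariance converges in probability to that of $(\xi^F,\xi_*,N(g^1),\dots,N(g^n))$.*

*(b) For $h\in\mathcal C$, $\Delta S_d(h)=W_d(h')+o_P(1)$. Moreover, $\mathrm E[(\Delta S_d(h))^4\mid X]$ is bounded uniformly in $d$ and $X$.*

*(c) If $z^*$ and $\varepsilon$ are computed from $z=z_d(X)$ by (6), then $z_d(Y)=z^*+o_P(1)$ and $\Lambda=\varepsilon+W_d(\bar l)+o_P(1)$.*

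*Proof.* We use the weak law of large numbers for integrable *iid* variables with nonnegative weights whose sum converges and whose maximum tends to 0. Since $\sqrt{w_j}s_j=T^{-1/2}$, this law and the central limit theorem give (a).

If $h$ is a function with bounded continuous second derivative, then

$$h(y_j)-h(x_j)=s_jh'(x_j)\xi_j+\tfrac12s_j^2\{h''(x_j)\xi_j^2+\epsilon_j\}, \tag{13}$$

where $\max_{j>b}\mathrm E|\epsilon_j|\to0$ by dominated convergence. The first-order terms of $\Delta S_d(h)$ sum to $N_d(h')$, whose conditional variance is bounded. The remaining terms have conditional $L^4$ norm $O(d/\sqrt T+\sum s_j^2)$, and their sum converges in probability to

$$\tfrac12\int(\omega h_1''+\kappa h_2'')f_\eta=-\tfrac12\langle h',\bar l\rangle .$$

This proves (b).

For (c), let $\Lambda_1=\sum_j\{l_\eta(y_j)-l_\eta(x_j)\}$. Applying (13) to $l_\eta$ gives

$$\Lambda_1=\sum_{j=1}^b\{l_\eta(x_j+r_j\xi_j)-l_\eta(x_j)\}+W_d(\bar l)+o_P(1).$$

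This suffices when $k=0$. Otherwise we use the contiguity argument familiar from local asymptotic normality (see [19]). The sequence $\Lambda_1$ is tight, and symmetry of the proposal gives, for every Borel set $E$,

$$\mathrm P(\mathbf y\in E)\le\mathrm P(\Lambda_1<-C)+e^C\,\mathrm P(\mathbf x\in E). \tag{14}$$

Let $U(\eta,\mathbf x)=d^{-1/2}\sum_j\nabla l_\eta(x_j)$. Write $\nabla l_\eta=h+g$, with $h$ smooth of compact support and $g$ arbitrarily small in $L^2(f_\eta)$. By (b), the contribution of $h$ to $U(\eta,\mathbf y)-U(\eta,\mathbf x)$ tends to 0. The sum $d^{-1/2}\sum_j(g(x_j)-\int gf_\eta)$ is small in $L^2$. By (14), the same sum at $\mathbf y$ is small in probability. Hence $U(\eta,\mathbf y)=U(\eta,\mathbf x)+o_P(1)$.

By (A2), $d^{-1}\sum_j\nabla^2l_{\tilde\eta}(x_j)\to-J$ in probability, uniformly over $|\tilde\eta-\eta|\le d^{-1/4}$. By (14), this also holds at $\mathbf y$. Taylor's formula now yields

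$$U(\eta^*,\mathbf y)=U(\eta,\mathbf x)-\tau J\xi_0+o_P(1),$$

$$\Lambda-\Lambda_1=\tau\xi_0^{\mathsf T}U(\eta,\mathbf x)-\tfrac12\tau^2\xi_0^{\mathsf T}J\xi_0+o_P(1),$$

where we used $p(\eta^*)/p(\eta)\to1$. As $J$ is continuous, these are the required statements for the first block of $z$. □

**Lemma 6.** *For every compact $K$ and every $n\ge1$,*
$$\limsup_d\mathrm E[\alpha_d^{-n};\ \eta\in K,\ |\xi^F|\le1]<\infty .$$

*Proof.* Condition on $\eta$ and $\xi^F$. Up to a bounded factor, $e^{-\Lambda}=L_1L_2$, where

$$L_1=\prod_j\frac{f_\eta(x_j)}{f_{\eta^*}(x_j)},\qquad L_2=\prod_j\frac{f_{\eta^*}(x_j)}{f_{\eta^*}(y_j)} .$$

If $\mathrm E^*$ denotes expectation with $x_j\sim f_{\eta^*}$, then

$$\mathrm E[L_1^nL_2^n]=\mathrm E^*[L_1^{n+1}L_2^n]\le\big(\mathrm E^*[L_1^{2n+2}]\,\mathrm E^*[L_2^{2n}]\big)^{1/2}.$$

By (2), the first expectation on the right is at most $(1+Cs_0^2)^d$, which is bounded. For the second, write $l=l_{\eta^*}$ and $q=2n$. If $|l''|\le L$, then

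$$(q+1)l(x)-ql(x+t)\le l(x-qt)+\tfrac12Lq(q+1)t^2 .$$

Exponentiating and integrating in $x$ gives $\mathrm E^*[L_2^{2n}]\le C\prod_{j>b}(1-Cs_j^2)^{-1/2}$ for large $d$. This is bounded by (4). □

Write $g=g^\perp+g^\parallel$, where $g^\parallel$ is the orthogonal projection on $\bar l$, taken to be 0 if $V=0$. Let

$$Q(g)=a\|g^\perp\|^2+c\|g^\parallel\|^2 .$$

**Lemma 7.** *Fix $\eta$.*

*(a) The pairs $h'$, $h\in\mathcal C$, are dense.*

*(b) $\inf_\psi\mathrm E[\alpha(W(g)+\Delta\psi)^2]=Q(g)$, whether $\psi$ ranges over bounded continuous functions or over all measurable functions.*

*(c) For $\Gamma\in\mathbf R^k$, $\inf\{Q(g):\langle g,\bar v\rangle=\Gamma\}=\Gamma^{\mathsf T}\Sigma\Gamma$. The infimum is unchanged if $g$ is restricted to the pairs $h'$.*

*Proof.* If a function $q\in L^2(f_\eta)$ is orthogonal to all derivatives of $C_c^\infty$ functions, then $qf_\eta$ is constant and integrable, hence zero. This gives (a).

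For (b), truncating a measurable $\psi$ decreases $|\Delta\psi|$, so dominated convergence reduces the problem to bounded $\psi$. A bounded $\psi$ is an almost everywhere limit of uniformly bounded continuous functions, and $z,z^*$ have densities. The two infima therefore agree. Now $W(g^\perp)$ is centred and independent of $(z,z^*,R)$, while $W(g^\parallel)$ is a multiple of $R$. Thus (b) follows from (7).

For (c), let $q=(\Sigma\Gamma)^{\mathsf T}\bar v$. The Gram matrices of $\bar v^\perp$ and $\bar v^\parallel$ are $G-G_0$ and $G_0$. If $\langle g,\bar v\rangle=\Gamma$, then

$$\Gamma^{\mathsf T}\Sigma\Gamma=\langle g,q\rangle\le Q(g)^{1/2}\big(a^{-1}\|q^\perp\|^2+c^{-1}\|q^\parallel\|^2\big)^{1/2}=Q(g)^{1/2}(\Gamma^{\mathsf T}\Sigma\Gamma)^{1/2}.$$

The pair $g=q^\perp/a+q^\parallel/c$ satisfies the constraint and gives equality. Since $G$ is nonsingular, (a) provides $h^1,\dots,h^k\in\mathcal C$ for which the vectors $\langle(h^j)',\bar v\rangle$ form a basis. Approximate the minimizer using (a), and restore the constraint by adding small multiples of the $(h^j)'$. □

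## 8 Upper Bound for the Dirichlet Forms

**Proposition 8.** *In either case of Section 6.2, let $F\in\mathcal D$ and $\epsilon>0$. There are functions $F_d$ such that $\|F_d-F\|_2\to0$ and $\limsup n_d\mathcal E_d(F_d)\le\mathcal E(F)+\epsilon$.*

*Proof.* We begin with case (iii). For a finite list $\mathbf h$ of elements of $\mathcal C$, let $M_d=S_d(\mathbf h)/\sqrt T$. Then

$$M_d\to m(\eta)=\int(\mathbf h_1+\omega\mathbf h_2)f_\eta$$

in probability. By (3), $m$ is $C^1$ with Jacobian $\dot m=\langle\mathbf h',\bar v\rangle$. Consider

$$F_d=\Psi(M_d)+T^{-1/2}\psi(\eta,z_d(X)),$$

where $\Psi\in C_c^1$ satisfies $\Psi\circ m=F$, and $\psi$ is bounded and continuous. Then $\|F_d-F\|_2\to0$. Lemma 5, whose fourth moment bound gives uniform integrability, shows that

$$2T\mathcal E_d(F_d)\to\int K_\eta\big(\nabla\Psi(m(\eta)),\psi(\eta,\cdot)\big)\,p\,d\eta, \tag{15}$$

where $K_\eta(\lambda,\psi)=\mathrm E[\alpha(W(\lambda^{\mathsf T}\mathbf h')+\Delta\psi)^2\mid\eta]$. This is a nonnegative quadratic form in $(\lambda,\psi)$. For a fixed bounded continuous $\psi(z)$, it is continuous in $(\eta,\lambda)$.

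It remains to choose $\mathbf h$, $\Psi$ and $\psi$. By the Vitali–Carathéodory theorem, there is a lower semicontinuous $q>\nabla F^{\mathsf T}\Sigma\nabla F$ with $\int qp\le2\mathcal E(F)+\epsilon$.

Fix $\eta_0$ in the support of $F$. By Lemma 7, we can choose $\mathbf h$, $\lambda$ and $\psi_0$ so that $\dot m(\eta_0)$ has rank $k$,

$$\dot m(\eta_0)^{\mathsf T}\lambda=\nabla F(\eta_0),\qquad K_{\eta_0}(\lambda,\psi_0)<q(\eta_0).$$

The inverse function theorem gives a $C^1$ map $\hat\eta$ on a neighbourhood $O$ of $m(\eta_0)$, with $\hat\eta(m(\eta))=\eta$ on a neighbourhood $U$ of $\eta_0$. In the manner of Le Cam's one-step estimator [19], set

$$\Psi_0(t)=F(\hat\eta(t))+\lambda^{\mathsf T}\{t-m(\hat\eta(t))\}.$$

Then $\Psi_0\circ m=F$ on $U$, and $\nabla\Psi_0(m(\eta_0))=\lambda$. After shrinking $U$, we have $K_\eta(\nabla\Psi_0(m(\eta)),\psi_0)<q(\eta)$ on $U$.

By lengthening the list and shrinking $O$, we can also arrange that $m^{-1}(O)\subset U$. Indeed, append more and more pairs $(h,0)$, with $h$ taken from a dense sequence in $C_0(\mathbf R)$. If the inclusion always failed, there would be $\eta_n\notin U$ with $f_{\eta_n}\to f_{\eta_0}$ weakly, contrary to (A3). The function $\Psi_0$ ignores the new coordinates.

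Cover the support of $F$ by finitely many sets $m^{-1}(O_j)$ obtained in this way, with corresponding functions $\Psi_j,\psi_j$, and merge their lists. Take $\chi_j\in C_c^\infty(O_j)$ with $\chi_j\ge0$, $\sum\chi_j\le1$, and $\sum\chi_j=1$ near $m(\mathrm{supp}\,F)$. Put

$$\Psi=\sum_j\chi_j\Psi_j,\qquad\psi(\eta,z)=\sum_j\chi_j(m(\eta))\psi_j(z).$$

At every point $m(\eta)$ we have $\Psi=F(\eta)\sum\chi_j=F(\eta)$ and

$$\nabla\Psi=\sum_j\chi_j\nabla\Psi_j+F(\eta)\nabla\sum_j\chi_j=\sum_j\chi_j\nabla\Psi_j .$$

By convexity, the term $K_\eta$ in (15) is at most $q(\eta)$. This proves case (iii).

In case (ii), write $F=\sum_j\phi_j(\eta)h_j(x)$. Choose $\Psi_j\in C_c^1$ with $\Psi_j\circ m=\phi_j$ as above, and put $F_d=\sum_j\Psi_j(M_d)h_j(x_i)$. If $k=0$, take $F_d=F$. By Lemma 5(b), $\|s_i^{-1}\Delta\Psi_j(M_d)\|_4\le C\sqrt{w_i}\to0$. Thus $s_i^{-1}\Delta F_d-F'(\eta,x_i)\xi_i\to0$ in $L^2$, and Lemma 5(a,c) gives $n_d\mathcal E_d(F_d)\to\mathcal E(F)$. □

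## 9 Lower Bound for the Dirichlet Forms

We must show that no function of all the components does better than those of Section 8. Let $u=(\eta,x_i)$, with $i=b+1$ in case (iii). Fix a smooth $\varrho=\varrho(\xi^F)\ge0$, supported in the unit ball, with $\mathrm E[\varrho]=1$. If $k=b=0$, take $\varrho=1$.

### 9.1 Limits of Increments

**Lemma 9.** *Let $D_d=\Delta H_d$ for measurable functions $H_d$, and suppose that $\mathrm E[\alpha_dD_d^2]\to\mathcal K<\infty$. There are a subsequence and measurable functions $\gamma(u)\in\mathbf R$ and $\Gamma(u)\in\mathbf R^k$ such that*

$$\mathrm E[a\gamma^2+\Gamma^{\mathsf T}\Sigma\Gamma]\le\mathcal K \tag{16}$$

*and, for every bounded continuous $\chi(u)$ vanishing for large $|\eta|$,*

$$\mathrm E[\chi\varrho D_d\,\xi_i]\to\mathrm E[\chi\gamma],\qquad\mathrm E[\chi\varrho D_d\,N_d(\bar v)]\to\mathrm E[\chi\Gamma]. \tag{17}$$

*Proof.* **Step 1: a weak limit.** Let

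$$\Xi_d(X,Y)=(\xi^F,\xi_i,W_d(\bar l),W_d(\bar v)),\qquad\Theta_d=(u,z_d(X),\Xi_d).$$

By Lemma 5, $\Theta_d\Rightarrow\Theta=(u,z,\Xi)$ and $\alpha_d=\alpha(\Theta_d)+o_P(1)$, where $\alpha(\cdot)$ is the positive continuous function defined by (6). Given $(u,z)$, the vector $\Xi$ is normal, with mean $\mathbf m_\eta$ and covariance $C_\eta$ continuous in $\eta$.

Since $\mathbf m_\eta=-\frac12\mathrm{Cov}(\Xi,R\mid\eta)$, this mean lies in the range $\mathcal V_\eta$ of $C_\eta$. Hence $\Xi$ has a positive continuous density on the linear space $\mathcal V_\eta$. Write (6) as $z^*=z+\mathbf r\Xi$. The linear map $\mathbf r$ sends $\mathcal V_\eta$ onto the space of $z$.

By Cauchy–Schwarz,

$$|\mathrm E[\alpha_dD_d\varphi(\Theta_d)]|^2\le\mathrm E[\alpha_dD_d^2]\;\mathrm E[\alpha_d\varphi(\Theta_d)^2].$$

The signed measures $\varphi\mapsto\mathrm E[\alpha_dD_d\varphi(\Theta_d)]$ are therefore bounded and tight. Prokhorov's theorem and the Riesz representation theorem give a subsequence and a function $D(\Theta)$ with $\mathrm E[\alpha D^2]\le\mathcal K$ such that

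$$\mathrm E[\alpha_dD_d\,\varphi_d]\to\mathrm E[\alpha D\varphi(\Theta)] \tag{18}$$

for $\varphi_d=\varphi(\Theta_d)$ and every bounded continuous $\varphi$. By Cauchy–Schwarz again, (18) holds for any uniformly bounded $\varphi_d=\varphi(\Theta_d)+o_P(1)$.

**Step 2: triangles.** Let $X_0=X$ and $X_1=Y$. Let $X_2$ be the proposal from $X$ with noise $\xi'=\frac12\xi+\frac{\sqrt3}2\xi''$, where $\xi''$ is an independent copy of $\xi=(\xi_0,\dots,\xi_d)$. In Steps 2 and 3, primes on $\xi$ and $\Xi$ are labels. The density of $(\xi,\xi')$ is proportional to

$$\exp\{-\tfrac13(|\xi|^2+|\xi'|^2+|\xi-\xi'|^2)\}.$$

Weight the law of $(X_0,X_1,X_2)$ by $\beta_d=\min_j\pi(X_j)/\pi(X_0)\le\alpha_d$. The resulting measure $\mathbf Q_d$ is invariant under permutations of the three points. In particular, the marginal of each oriented edge is dominated by the law of $(X,Y)$.

Let $\tilde\Theta_d=(\Theta_d,\Xi_d(X_0,X_2))$. It converges in law to $\tilde\Theta=(u,z,\Xi,\Xi')$, where, given $\Theta$,

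$$\Xi'\sim N\big(\tfrac12(\Xi+\mathbf m_\eta),\ \tfrac34C_\eta\big).$$

Given $(X_0,X_1)$, the vector $\Xi_d(X_0,X_2)$ has this same law, with $\Xi_d$ in place of $\Xi$ and covariance $\frac34C_\eta+o_P(1)$. By Lemma 5(c), the bounded ratio $\beta_d/\alpha_d$ equals $(\beta/\alpha)(\tilde\Theta_d)+o_P(1)$, where $\beta=\alpha(u,z,\Xi)\wedge\alpha(u,z,\Xi')$. Let $\mathbf Q$ be the law of $\tilde\Theta$ weighted by $\beta$. Conditioning on $(X_0,X_1)$ and applying (18), we obtain

$$\int D_d(X_0,X_1)\,\varphi(\tilde\Theta_d)\,d\mathbf Q_d\to\int D\varphi\,d\mathbf Q \tag{19}$$

for every bounded continuous $\varphi$.

Define the linear map $\sigma(u,z,\Xi,\Xi')=(u,\,z+\mathbf r\Xi,\,\Xi'-\Xi,\,-\Xi)$, whose cube is the identity. We claim that

$$\tilde\Theta_d(X_1,X_2,X_0)-\sigma\tilde\Theta_d(X_0,X_1,X_2)\to0\quad\text{in }\mathbf Q_d\text{-measure}. \tag{20}$$

This is clear for $u$, exact for $\xi^F$ and $\xi_i$, and follows from Lemma 5(c) for $z$. For the other coordinates, let $g_\eta$ be $\bar l$ or a component of $\bar v$, and let $\epsilon>0$. By Lemmas 7(a) and 5(b), there is a measurable map $\eta\mapsto h_\eta\in\mathcal C$ with countable range such that

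$$\limsup_d\mathrm P\big(|W_d(g_\eta)-\Delta S_d(h_\eta)|>\epsilon\big)\le\epsilon .$$

Here $h_\eta$ is held fixed in the increment. One takes the first member of a countable dense family for which $\|g_\eta-h'\|(1+\|\bar l\|)$ is small enough. Continuity of translations in $L^1$ gives $\mathrm P(h_{\eta^*}\ne h_\eta)\to0$. So, outside a set of $\mathbf Q_d$-measure $6\epsilon+o(1)$, the value of $W_d(g)$ on each oriented edge is within $\epsilon$ of the increment of one and the same function $S_d(h)$. This proves (20).

By (20) and the symmetry of $\mathbf Q_d$, the measure $\mathbf Q$ is invariant under $\sigma$. For the same reason, (19) remains true with $D_d(X_1,X_2)$ and $D\circ\sigma$, and with $D_d(X_2,X_0)$ and $D\circ\sigma^2$. The three increments of $H_d$ sum to zero. Hence

$$D(u,z,\Xi)+D(u,z+\mathbf r\Xi,\Xi'-\Xi)+D(u,z+\mathbf r\Xi',-\Xi')=0\qquad\mathbf Q\text{-a.e.} \tag{21}$$

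**Step 3: solving (21).** Fix $u$ outside a null set. For $t_0,t_1\in\mathcal V_\eta$, put $\tilde D(t_0,t_1)=D(u,\mathbf rt_0,t_1-t_0)$. The densities involved are positive and continuous, and $\mathbf r$ is onto. Thus $\tilde D$ is locally integrable, and

$$\tilde D(t_0,t_1)+\tilde D(t_1,t_2)+\tilde D(t_2,t_0)=0$$

for Lebesgue almost every triple. Fixing a typical $t_2$ gives $\tilde D(t_0,t_1)=A_1(t_1)-A_0(t_0)$, with $A_0,A_1$ locally integrable. Substitution gives $\sum_{j=0}^2(A_1-A_0)(t_j)=0$ almost everywhere, so $A_1=A_0$.

For $n\in\ker\mathbf r$ we have $\tilde D(t_0+n,t_1+n)=\tilde D(t_0,t_1)$. Hence $A_0(\cdot+n)-A_0$ is almost everywhere a constant $\lambda(n)$. The function $\lambda$ is additive, and it is continuous because translations are continuous in $L^1_{\mathrm{loc}}$. It is therefore linear. Extend it to $\mathcal V_\eta$ so that it does not depend on the coordinates used by $\mathbf r$. Then $A_0-\lambda$ is invariant under $\ker\mathbf r$, so it equals $\psi\circ\mathbf r$ almost everywhere for some measurable $\psi$. We have shown that, for this $u$,

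$$D=\gamma\,\xi_*+\lambda_0^{\mathsf T}\xi_0+W(g)+\Delta\psi, \tag{22}$$

where $g$ lies in the span of $\bar l$ and $\bar v$, and $\lambda_0=0$ unless $\tau=0$.

Put $\Gamma=\langle g,\bar v\rangle$. The first two terms of (22) are centred and independent of each other, of the remaining terms and of $\alpha$. Lemma 7 gives

$$\mathrm E[\alpha D^2\mid u]\ge a\gamma^2+Q(g)\ge a\gamma^2+\Gamma^{\mathsf T}\Sigma\Gamma . \tag{23}$$

**Step 4: the coefficients.** The moment bounds of Lemma 6 pass to $\alpha$ by Fatou's lemma. Hence $\chi\varrho D$ times any polynomial in $\Xi$ is integrable. From (22) and independence,

$$\gamma=\mathrm E[\varrho D\xi_*\mid u],\qquad\Gamma=\mathrm E[\varrho DN(\bar v)\mid u].$$

In particular, $\gamma$ and $\Gamma$ are measurable, and (23) gives (16).

By Hölder's inequality and Lemma 6, for compact $K$ and large $d$,

$$D_d\,\mathbf 1(\eta\in K,\ |\xi^F|\le1)\ \text{ is bounded in }L^q\text{ for each }q<2. \tag{24}$$

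By conditional normality, Jensen's inequality and (A4), $N_d(\bar v)\mathbf 1(\eta\in K)$ is bounded in $L^{2+\delta}$. Thus $\chi\varrho D_dN_d(\bar v)$ is uniformly integrable. Apply (18) with $\varphi_d$ equal to a coordinate of the tight vector $\chi\varrho N_d(\bar v)/\alpha_d$, truncated at a fixed level, and then let the level increase. This gives the second limit in (17). The first follows in the same way. □

### 9.2 Identification of the Gradient

**Proposition 10.** *In either case of Section 6.2, let $F_d$ be uniformly bounded, with $\sup_dn_d\mathcal E_d(F_d)<\infty$ and $\mathrm E[F_d\mid\zeta]\to F$ weakly in $L^2(\nu)$. Then $F$ belongs to the domain of $\mathcal E$, and $\mathcal E(F)\le\liminf n_d\mathcal E_d(F_d)$.*

*Proof.* Pass to a subsequence attaining the lower limit, and apply Lemma 9 to $D_d=\sqrt{n_d}\,\Delta F_d$. Then $\mathcal K=2\liminf n_d\mathcal E_d(F_d)$. Define

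$$\tilde F_d(X)=\mathrm E[\varrho F_d(Y)\mid X],\qquad\bar F_d=\mathrm E[\tilde F_d\mid\zeta].$$

Since $1/\alpha_d$ is tight and $\mathcal E_d(F_d)\to0$, we have $\Delta F_d\to0$ in probability. Hence $\bar F_d\to F$ weakly in $L^2(\nu)$, and so in the sense of distributions.

The function $\tilde F_d$ is the convolution of $F_d$ with a Schwartz function, so it is smooth with bounded derivatives. Differentiating the kernel gives

$$s_j\,\partial_{x_j}\tilde F_d=\mathrm E[\Delta F_d\,(\xi_j\varrho-\partial_{\xi_j}\varrho)\mid X], \tag{25}$$

where $\partial_{\xi_j}\varrho=0$ for $j>b$. The same formula holds for $j=0$, with $\eta$ in place of $x_0$.

In case (ii), (25) gives $\bar F_d'=\mathrm E[\varrho D_d\xi_i\mid u]$. The density of $\nu$ is positive and continuous, so (17) shows that $F'=\gamma$ in the sense of distributions. By (16), $2\mathcal E(F)\le\mathcal K$.

In case (iii), apply (3) to each component to obtain the exact identity

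$$\nabla\bar F_d=\mathrm E\Big[\nabla\tilde F_d+\sum_{j=1}^dv_\eta(x_j)\,\partial_{x_j}\tilde F_d\ \Big|\ \eta\Big].$$

By (25), this equals $\mathrm E[D_d\{\varrho N_d(\bar v)+\epsilon_d\}\mid\eta]$, where

$$\epsilon_d=\frac{\xi_0\varrho-\partial_{\xi_0}\varrho}{s_0\sqrt T}+\sum_{j=1}^bv_\eta(x_j)\,\frac{\xi_j\varrho-\partial_{\xi_j}\varrho}{s_j\sqrt T}.$$

The variable $\epsilon_d$ vanishes when $|\xi^F|>1$. By (4), (5) and (A4), it tends to 0 in $L^{2+\delta}$ on each event $\{\eta\in K\}$. Its contribution is negligible by (24). Therefore (17) gives $\nabla F=\mathrm E[\Gamma\mid\eta]$ in the sense of distributions. Jensen's inequality and (16) yield

$$\int\nabla F^{\mathsf T}\Sigma\nabla F\;p\,d\eta\le\mathrm E[\Gamma^{\mathsf T}\Sigma\Gamma]\le\mathcal K .$$

Since $F$ is bounded, it belongs to the domain by Section 6.2. □

## 10 Discussion

On a hierarchical target, the RWM algorithm works on three kinds of time scale. The dominating components move in $O(1)$ iterations, any other component $x_i$ moves in $s_i^{-2}$ iterations, and the hyperparameter needs the sum of all the latter times. Only the last scale describes the exploration of the whole target.

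In the setting of [2], all diffusing components share one speed measure, so there is a single optimization problem. This remains true for location families. In general, the second coefficient $c$ enters (8) whenever $\omega\mathbf e\ne0$, and tuning for the lower level need not be optimal for the hyperparameter. Since $a$ and $\Sigma$ depend on $\eta$, the optimal rates of Section 5 are local outside the location case.

Like the theorem it extends, Theorem 1 assumes a stationary start, a Lipschitz score and finitely many dominating components, and it gives no rate of convergence. It concerns targets of the form (1), in which the marginal law of $\eta$ does not concentrate as $d$ grows.
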